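\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\bb}{\boldsymbol{\beta}}

\begin{document}
\title{A One-Row Proof of the Jacobi-play Stability Condition for Inter-operator Spectrum Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mobile operators can support device-to-device communication between their subscribers by negotiating a common spectrum pool. Cho, Koufos, J\"antti and Kim modeled the negotiation as a game among $N$ operators whose best replies to the opponents' total contribution have slopes $-a_i\in(-1,0)$. They showed that the equilibrium is unique, and that Jacobi play with parameters $0<\kappa_i<2/(1+(N-1)a_i)$ meets their convergence criterion: its Jacobian has spectral radius less than one. We prove both statements in a few lines, with no added hypothesis. Uniqueness reduces to a classical scalar equation, and the spectral bound follows from a single row of the eigenvalue equation. Two examples show that the criterion alone does not make the proposals converge, so we also prove convergence itself. It holds near an interior equilibrium with continuously differentiable replies, if the parameters keep a fixed distance from the ends of their range. It holds from every initial profile if the parameters are constant and $a_i$ in the bound is a Lipschitz constant of the best reply.
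\end{abstract}

\section{Introduction}
Device-to-device (D2D) communication lets nearby users exchange data without passing through a base station. When the users belong to different operators (OPs), the OPs must agree on the spectrum that carries the link. One arrangement is a pool to which each OP gives part of its licensed band. Since OPs compete, they need a negotiation rule that each can tune without disclosing its utility.

Such a negotiation was analyzed for two OPs in \cite{Cho2015}, and for any number of OPs by Cho, Koufos, J\"antti and Kim \cite{Cho2017}. With three or more OPs, simultaneous best replies may oscillate. The remedy in \cite{Cho2017} is Jacobi play (JP), in which each OP scales its move toward the best reply by a parameter. The main result \cite[Props.~6 and~8]{Cho2017} gives a condition for a unique Nash equilibrium (NE) and a range of stabilizing parameters. Its proof uses Rosen's existence theorem, a generalized Poincar\'e--Hopf theorem and $P$-matrices. It then factors the characteristic polynomial of the Jacobian and locates the roots between the poles of a rational function.

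The same stability question has been studied in other games. The characteristic polynomial is also the tool in \cite{Su} for linearly coupled communication games and in \cite{Bischi} for Cournot oligopolies. A shorter route is to symmetrize the iteration and verify that two matrices are positive definite, as in the Householder--John theorem \cite{Iserles}. This route is taken for a quadratic potential game in \cite[Prop.~1]{Gentil}. Applied to the spectrum pool, it requires division by the slopes, so OPs held at a constraint need separate treatment.

Global results have been obtained for games with an additive aggregate. In \cite{SY,CH}, the equilibrium conditions are reduced to one equation for the total. In \cite{Dubey,Jensen}, a potential is built from monotone best replies, a device that \cite{Kukushkin} also attributes to Huang. Convergence is studied in \cite{TP} for replies to time averages, and is proved in \cite[Thm.~5.2]{Ghosh} in continuous time with player-specific speeds. In these two settings, however, the steps vanish and no threshold on their size appears.

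This paper makes the following contributions.
\begin{itemize}
\item The main result of \cite{Cho2017} is proved with no index theory, determinant, root counting or symmetrization. For the spectral bound, we scale an eigenvector to have mean one and read a row whose entry has real part at least one. This also covers zero slopes and bounds the spectral radius explicitly. For uniqueness we use the known reduction of \cite{SY,CH}.
\item The spectral criterion is distinguished from convergence of the proposals. Read as a claim about every trajectory, \cite[Prop.~8]{Cho2017} is false. We prove it near an interior NE with continuously differentiable replies, for time-varying parameters that keep a fixed margin inside their range.
\item Global convergence is proved when the threshold is computed from Lipschitz constants. The result covers all constant parameters below the threshold. It covers time-varying ones if they do not approach the ends of the range too fast and no OP uses values on both sides of one. We know of no earlier global result for this whole range of constant parameters.
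\end{itemize}

Section II states the model and the result of \cite{Cho2017}. Section III treats the NE and Section IV the JP dynamic. Section V gives the examples, and Section VI concludes. The proofs are collected in the Appendix, where Parts A and B form the complete new proof of the result of \cite{Cho2017}.

\section{System model and problem formulation}
\subsection{System model}
There are $N\ge2$ OPs. OP $i$ contributes a fraction $\beta_i\in S_i=[\beta_i^{min},\beta_i^{max}]\subseteq[0,1]$ of its spectrum to the pool. Its utility $U_i$ depends on the opponents only through $s_i=\sum_{j\ne i}\beta_j$, and it has a unique best reply $f_i(s_i)\in S_i$, continuous in $s_i$. A profile $\bb$ is a NE if $\beta_i=f_i(s_i)$ for all $i$.

The hypothesis of \cite{Cho2017} is $-1<f_i'<0$, where $f_i'$ is written $J_{ij}^{BR}$. We require it only where the reply is interior to $S_i$. For example, let $U_i=u_i(\beta_i)+v_i(\beta_i+s_i)$ with continuous negative second derivatives. The first-order condition then gives $f_i'=-v_i''/(u_i''+v_i'')\in(-1,0)$ at interior replies.

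The hypothesis implies
\begin{equation}\label{eq:slope}
0\le f_i(s)-f_i(s')<s'-s\qquad\text{for } s<s'.
\end{equation}
Indeed, if the two values differ, shrink $[s,s']$ to a subinterval with the same end values, inside which $f_i$ lies strictly between them, and apply the mean value theorem. Condition \eqref{eq:slope} is our standing assumption. We extend $f_i$ to $\mathbb R$ by constants, which preserves it.

\subsection{Problem formulation}
In JP all OPs update at once:
\begin{equation}\label{eq:jp}
\beta_i^{(t+1)}=\beta_i^{(t)}+\kappa_i^{(t)}\bigl(f_i(s_i^{(t)})-\beta_i^{(t)}\bigr).
\end{equation}
The best-reply (BR) dynamic is the case $\kappa_i^{(t)}=1$. A parameter above one can move a proposal out of $S_i$, and the extension of $f_i$ keeps \eqref{eq:jp} defined in that case.

At a profile where the replies are differentiable, put $a_i=-f_i'(s_i)$. The Jacobian $J$ of a step with parameters $\kappa_i$ is given by
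\begin{equation}\label{eq:J}
(Jv)_i=(1-\kappa_i)v_i-\kappa_ia_i\sum_{j\ne i}v_j .
\end{equation}
The parameter range proposed in \cite{Cho2017} is
\begin{equation}\label{eq:range}
0<\kappa_i<\kappa_{i,max}=\frac{2}{1+(N-1)a_i}\qquad\text{for all } i.
\end{equation}
A superscript $(t)$ denotes these quantities at iteration $t$.

The main result of \cite{Cho2017} states that, under the slope hypothesis, the NE is unique and JP converges to it if \eqref{eq:range} holds at every iteration. The criterion for convergence adopted there, and the conclusion its proof reaches, is $\rho(J^{(t)})<1$ for all $t$, where $\rho$ is the spectral radius. Propositions~\ref{p:ne} and~\ref{p:disc} prove this result in full. Propositions~\ref{p:local} and~\ref{p:global} go on to the proposals themselves.

\section{Existence and uniqueness of NE}
By \eqref{eq:slope}, a given pool size is consistent with exactly one best-reply contribution from each OP, and this contribution does not increase with the pool size. Hence the contributions add up to the pool size exactly once.

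\begin{proposition}\label{p:ne}
Under \eqref{eq:slope}, the game has exactly one NE, denoted by $\bb^*$. It may lie on the boundary.
\end{proposition}
\begin{proof}
See Appendix~\ref{a:ne}.
\end{proof}

\section{Convergence of Jacobi-play dynamic}
\subsection{Spectral condition}
If every OP had the slope and the parameter of OP $i$, the eigenvalues of $J$ would be
\begin{equation}\label{eq:ends}
\lambda_i=1-\kappa_i\bigl(1+(N-1)a_i\bigr),\quad \mu_i=1-\kappa_i(1-a_i).
\end{equation}
For $0\le a_i<1$, condition \eqref{eq:range} says exactly that $-1<\lambda_i\le\mu_i<1$. The same numbers control the spectrum when the OPs differ.

\begin{proposition}\label{p:disc}
Let $0\le a_i<1$ and $\kappa_i>0$ for all $i$. Every eigenvalue of $J$ lies, for some $i$, in the closed disc with diameter $[\lambda_i,\mu_i]$. In particular, \eqref{eq:range} implies
\[
\rho(J)\le\max_i\max\{|\lambda_i|,|\mu_i|\}<1 .
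\]
\end{proposition}
\begin{proof}
See Appendix~\ref{a:disc}.
\end{proof}

The bound is attained when all slopes are equal and all parameters are equal. With $\kappa_i=1$, it gives the condition $a_i<1/(N-1)$ of \cite[Prop.~7]{Cho2017} for the BR dynamic.

\begin{remark}
Reading one row of the eigenvalue equation is Gerschgorin's idea. His choice, the entry of largest modulus, gives discs inside the open unit disc only if $(N-1)a_i<1$ for all $i$. Comparing the entries with their mean removes this restriction. Related convexity arguments give decentralized stability tests in network control \cite{LV}.
\end{remark}

\subsection{Sufficient condition for local convergence}
A product of matrices can grow even if each factor has spectral radius below one. Here, however, the admissible Jacobians at the NE all contract one norm, so the parameters may vary with time.

\begin{proposition}\label{p:local}
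Let $\bb^*$ be interior, and let each $f_i$ be continuously differentiable near $s_i^*$, with $-1<f_i'(s_i^*)<0$. For every $\varepsilon>0$ there is a neighborhood of $\bb^*$ from which JP converges geometrically to $\bb^*$, whenever
\[
\varepsilon\le\kappa_i^{(t)}\le\kappa_{i,max}^{(t)}-\varepsilon\qquad\text{for all } i,t.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{a:local}.
\end{proof}

Section V shows that neither the margin nor the restriction to a neighborhood can simply be deleted.

\subsection{Sufficient condition for global convergence}
Let $L_i\in(0,1]$ be a Lipschitz constant of $f_i$, and put
\[
\bar\kappa_i=\frac{2}{1+(N-1)L_i},\qquad d_i(\bb)=f_i(s_i)-\beta_i .
\]
Let $K=[-R,R]^N$ with $R=\max_i1/L_i$. This cube contains every feasible profile.

\begin{lemma}\label{l:pot}
Assume \eqref{eq:slope}, and partition the OPs into sets $\mathcal N_-$ and $\mathcal N_+$. There is a continuous function $\Phi$ on $K$ with the following property. Suppose $0<\kappa_i<\bar\kappa_i$ for all $i$, with $\kappa_i\le1$ on $\mathcal N_-$ and $\kappa_i\ge1$ on $\mathcal N_+$. Then a JP step takes any $\bb\in K$ to a point $\bb^+\in K$, and
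\begin{equation}\label{eq:gain}
\Phi(\bb^+)-\Phi(\bb)\ge\sum_i\kappa_i(\bar\kappa_i-\kappa_i)\,d_i(\bb)^2 .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{a:pot}.
\end{proof}

\begin{proposition}\label{p:global}
Under \eqref{eq:slope}, JP with constant parameters $0<\kappa_i<\bar\kappa_i$ converges to $\bb^*$ from every feasible initial profile. The same holds for time-varying parameters $0<\kappa_i^{(t)}<\bar\kappa_i$ if
\begin{enumerate}
\item $\sum_t\min_i\kappa_i^{(t)}(\bar\kappa_i-\kappa_i^{(t)})=\infty$, and
\item each OP has either $\kappa_i^{(t)}\le1$ for all $t$, or $\kappa_i^{(t)}\ge1$ for all $t$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{a:global}.
\end{proof}

This result needs no differentiability and allows a boundary NE. Since $L_i=1$ is always valid, an OP that knows nothing more about its slopes may use any constant $\kappa_i\in(0,2/N)$. We do not settle whether the second condition can be removed. It is not needed in Proposition~\ref{p:local}.

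\begin{remark}
Proposition~\ref{p:global} also holds if proposals that leave $S_i$ are truncated to $S_i$. Truncation replaces a parameter $\kappa>1$ by one in $[1,\kappa]$. Since $\bar\kappa_i/2<1$, this can only increase $\kappa(\bar\kappa_i-\kappa)$.
\end{remark}

\section{Numerical illustration}
Both examples have identical OPs with $S_i=[1/8,7/8]$ and utilities $U_i=-(\beta_i-f(s_i))^2$, which are strictly concave in $\beta_i$. The best reply is $f$ truncated to $S_i$, and the NE is $\beta_i^*=1/2$.

\subsection{Parameters near the ends of the range}
Let $f(s)=\frac12-a\bigl(s-\frac{N-1}{2}\bigr)$ with $0<a<1$. Let all OPs start at the same small nonzero offset from $1/2$ and use the same parameter $\kappa^{(t)}$. While the replies are interior, each step multiplies the offset by $1-2\kappa^{(t)}/\kappa_{max}$. Thus $\kappa^{(t)}=\kappa_{max}$ gives a cycle, and a larger constant parameter makes the NE unstable. The threshold therefore cannot be raised in general.

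Now let $\kappa^{(t)}/\kappa_{max}$ equal $4^{-t-1}$, or $1-4^{-t-1}$. Then \eqref{eq:range} holds at every iteration. The offset does not tend to zero, because $\prod_{t\ge0}(1-2\cdot4^{-t-1})>0$.

\subsection{A cycle that meets the spectral condition}
Let $N=3$ and
\[
f(s)=1-\frac s2-\frac{\sin 2\pi s}{8\pi},\qquad \frac14\le s\le\frac74 .
\]
All replies are interior, and $-3/4\le f'\le-1/4$. Since $f(1/2)=3/4$ and $f(3/2)=1/4$, JP with $\kappa_i=1$ alternates between $(\frac14,\frac14,\frac14)$ and $(\frac34,\frac34,\frac34)$.

At both profiles $a_i=1/4$, so $\kappa_{i,max}^{(t)}=4/3$ and $\rho(J^{(t)})=1/2$ for all $t$. The value $\kappa_i=1$ is also the one prescribed for these slopes in \cite[Sec.~IV-C]{Cho2017}. Hence slopes measured at the current proposals do not ensure global convergence. Proposition~\ref{p:global} uses $L_i=3/4$ instead, and gives global convergence for all constant $\kappa_i\in(0,4/5)$.

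\section{Conclusions}
When best replies have slopes in $(-1,0)$, the uniqueness and spectral results of \cite{Cho2017} follow from one scalar equation and one row of an eigenvalue equation. The threshold of each OP is the one it would face among $N$ copies of itself. With a fixed margin, this threshold gives convergence near an interior NE with continuously differentiable replies. Computed from Lipschitz constants, it gives global convergence for all positive constant parameters below it.

\appendix
\subsection{Proof of Proposition~\ref{p:ne}}\label{a:ne}
The argument is that of \cite{SY,CH}. By \eqref{eq:slope} and the boundedness of $f_i$, the map $h_i(s)=s+f_i(s)$ is a continuous increasing bijection of $\mathbb R$. So $\phi_i=f_i\circ h_i^{-1}$ is continuous, bounded and nonincreasing, and $\phi_i(B)=B-h_i^{-1}(B)$. For a profile with total $B=\beta_i+s_i$,
\[
\beta_i=f_i(s_i)\iff h_i(s_i)=B\iff\beta_i=\phi_i(B).
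\]
The NEs thus correspond to the zeros of $B-\sum_i\phi_i(B)$. This function is continuous and increases strictly from $-\infty$ to $\infty$, so it has exactly one zero.

\subsection{Proof of Proposition~\ref{p:disc}}\label{a:disc}
Let $Jv=\xi v$ with $0\ne v\in\mathbb C^N$, and let $m$ be the mean of the entries of $v$. Since $\mu_i-\lambda_i=N\kappa_ia_i$, row $i$ of \eqref{eq:J} reads
\[
\xi v_i=\mu_iv_i-(\mu_i-\lambda_i)m .
\]
If $m=0$, then $\xi=\mu_i$ for any $i$ with $v_i\ne0$. Otherwise scale $v$ so that $m=1$, and choose $i$ with $\operatorname{Re}v_i\ge1$. Then $|v_i-2|\le|v_i|$, so
\[
\Bigl|\xi-\frac{\mu_i+\lambda_i}{2}\Bigr|=\frac{\mu_i-\lambda_i}{2}\,\Bigl|\frac{v_i-2}{v_i}\Bigr|\le\frac{\mu_i-\lambda_i}{2}.
\]
This is the stated disc. Its points have modulus at most $\max\{|\lambda_i|,|\mu_i|\}$, which is less than one under \eqref{eq:range}.

\subsection{Proof of Proposition~\ref{p:local}}\label{a:local}
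We use the energy identity behind the Householder--John theorem \cite{Iserles}. Evaluate $a_i$, $\kappa_{i,max}$ and $J$ at $\bb^*$. The matrix $Q=\operatorname{diag}(1/a_i-1)+\mathbf 1\mathbf 1^T$ is positive definite and does not depend on the parameters. Put $\|v\|^2=v^TQv$.

For real $v\ne0$ let $w=Jv-v$. By \eqref{eq:J}, $w_i=-\kappa_ia_i(Qv)_i$, so $w\ne0$. Under \eqref{eq:range}, the inequality $(\sum_iw_i)^2\le N\sum_iw_i^2$ gives
\begin{align*}
\|v\|^2-\|Jv\|^2&=-2w^TQv-w^TQw\\
&\ge\sum_i\frac{2-\kappa_i(1+(N-1)a_i)}{\kappa_ia_i}\,w_i^2>0 .
\end{align*}
By compactness, there is $\eta>0$ such that $\|Jv\|\le(1-2\eta)\|v\|$ for all $v$ and all parameters in $P=\prod_i[\varepsilon,\kappa_{i,max}-\varepsilon/2]$.

Since the slopes are continuous, the parameters allowed at any $\bb$ near $\bb^*$ lie in $P$. Uniformly on $P$, the next profile satisfies
\[
\bb^+-\bb^*=J(\bb-\bb^*)+o(\|\bb-\bb^*\|).
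\]
So on a small $\|\cdot\|$-ball about $\bb^*$, every allowed step multiplies the distance to $\bb^*$ by at most $1-\eta$.

\subsection{Proof of Lemma~\ref{l:pot}}\label{a:pot}
Since $|f_i|\le1\le L_iR$, $L_i\le1$ and $\kappa_i(1+L_i)<2$, we have $|\beta_i^+|\le(|1-\kappa_i|+\kappa_iL_i)R\le R$. Thus $\bb^+\in K$.

Outside $[-NR,NR]$, continue $f_i$ with slope $-L_i$ instead of zero. This affects no step from $K$ and makes $f_i$ onto $\mathbb R$. For each real $u$ choose $g_i(u)$ with $f_i(g_i(u))=u$. The function $g_i$ is decreasing, hence locally integrable. Define $\Phi=\sum_iV_i-\sum_{i<j}\beta_i\beta_j$, where
\[
V_i=\begin{cases}
\int_0^{\beta_i}g_i(u)\,du,& i\in\mathcal N_-,\\[4pt]
\beta_is_i-\int_0^{s_i}f_i(\tau)\,d\tau-d_i^2/(2L_i),& i\in\mathcal N_+ .
\end{cases}
\]
The first line is the potential of \cite{Dubey,Jensen}. The second has the Lur'e form of control theory, quadratic terms plus an integral of the nonlinearity.

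Let $\Delta_i=\kappa_id_i$ and $\sigma_i=\sum_{j\ne i}\Delta_j$ be the changes in $\beta_i$ and $s_i$. We claim that, for some $\gamma_i\in[0,1]$,
\begin{equation}\label{eq:one}
V_i^+-V_i\ge s_i\Delta_i+\frac{\kappa_i(2-\kappa_i)}{2L_i}\,d_i^2+\gamma_i\Delta_i\sigma_i .
\end{equation}
Drop the index, and write $x=\beta_i$, $y=f(s)$ and $e=y-x-\Delta=(1-\kappa)d$. Then $d^2-e^2=\kappa(2-\kappa)d^2$.

\emph{Case $i\in\mathcal N_-$.} For $u<y$ we have $g(u)-s\ge(y-u)/L$, and for $u>y$ the reverse inequality holds. The step moves toward $y$ without passing it, so
\[
\int_x^{x+\Delta}\!(g(u)-s)\,du\ge\int_x^{x+\Delta}\frac{y-u}{L}\,du=\frac{d^2-e^2}{2L}.
\]
This is \eqref{eq:one} with $\gamma=0$.

\emph{Case $i\in\mathcal N_+$.} Let $p=f(s+\sigma)-y$, so that $p=-\theta L\sigma$ for some $\theta\in[0,1]$. The new value of $d$ is $e+p$, and
\begin{align*}
V^+-V={}&s\Delta-e\sigma+\int_s^{s+\sigma}\!(y-f(\tau))\,d\tau\\
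&+\frac{d^2-(e+p)^2}{2L}.
\end{align*}
The integrand is zero or has the sign of $\sigma$. It is $L$-Lipschitz and has modulus $|p|$ at $s+\sigma$. So the integral is at least $p^2/(2L)$, the area of a triangle of height $|p|$ and base $|p|/L\le|\sigma|$. Hence
\[
V^+-V\ge s\Delta+\frac{d^2-e^2}{2L}-e\Bigl(\sigma+\frac pL\Bigr).
\]
This is \eqref{eq:one} with $\gamma=(1-1/\kappa)(1-\theta)$.

Finally, $\sum_{i<j}\beta_i\beta_j$ changes by $\sum_i(s_i\Delta_i+\frac12\Delta_i\sigma_i)$. Sum \eqref{eq:one} over $i$, and use $|\gamma_i-\frac12|\le\frac12$ together with $\sum_i|\Delta_i\sigma_i|\le(N-1)\sum_i\Delta_i^2$. We obtain
\begin{align*}
\Phi(\bb^+)-\Phi(\bb)&\ge\sum_i\Bigl(\frac{\kappa_i(2-\kappa_i)}{2L_i}-\frac{N-1}{2}\kappa_i^2\Bigr)d_i^2\\
&=\sum_i\frac{\kappa_i(\bar\kappa_i-\kappa_i)}{L_i\bar\kappa_i}\,d_i^2 .
\end{align*}
Since $L_i\bar\kappa_i\le1$, this gives \eqref{eq:gain}.

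\subsection{Proof of Proposition~\ref{p:global}}\label{a:global}
Constant parameters satisfy both conditions, so we treat the general case. By the second condition, one function $\Phi$ from Lemma~\ref{l:pot} serves for every step. By Proposition~\ref{p:ne}, the vector $d(\bb)$ vanishes only at $\bb^*$. A step from any other point of $K$ increases $\Phi$ strictly, so $\bb^*$ is the only maximizer of $\Phi$ on $K$.

Sum \eqref{eq:gain} over $t$. Since $\Phi$ is bounded on $K$, the first condition yields a subsequence along which $d(\bb^{(t)})\to0$. By compactness, $\bb^{(t)}\to\bb^*$ along it. The nondecreasing sequence $\Phi(\bb^{(t)})$ therefore tends to $\Phi(\bb^*)$. Every limit point of $\bb^{(t)}$ then maximizes $\Phi$, and so equals $\bb^*$.

\end{document}
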